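# The True Cost of a Posterior Expectation: the Exact Constant and the Transition at One Pass

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient samplers are meant to make Bayesian inference cheaper than repeated sweeps through the data. We determine how many single-observation gradients are needed, by any algorithm and with all preprocessing counted, to estimate the posterior expectation of a Lipschitz function to root mean squared error $\epsilon$ from $N$ observations. For strongly log-concave models with Lipschitz gradients in fixed dimension, and $1/N\ll\epsilon\ll1$, the answer is $(1+o(1))\,N/(1+Nm^2\epsilon^2/\sigma^2)$. Here $m$ is the curvature per observation and $\sigma^2$ is the gradient variance at the mode. We also find the second-order term. The cost crosses $N$ at $\epsilon\asymp N^{-3/4}$, and from there down to $\epsilon=1/N$ it is $N+\Theta(N^{-1}\epsilon^{-2})$. The results extend to a class with discontinuous gradients, where the crossing moves to $N^{-5/8}$. They sharpen the cost theorem of Nagapetyan et al. (2017), weaken its assumptions, and add matching lower bounds.

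## 1 Introduction

In Bayesian computation with a large dataset, most of the work goes into the likelihood. Stochastic gradient Langevin dynamics (SGLD; Welling and Teh, 2011) uses only a few observations per step, but needs many steps. Nagapetyan et al. (2017) studied the total cost of reaching accuracy $\epsilon$ as the number $N$ of observations grows. Their best bound is for SGLD with a control variate at the exact posterior mode:
$$\max\{1,\ N^{-1}\epsilon^{-2},\ N^{-2}\epsilon^{-3}\}\,\log\epsilon^{-1}.\tag{1}$$
It leaves out the cost of finding the mode, and it comes without a lower bound.

Control variates were studied further by Baker et al. (2019), Brosse et al. (2018) and Bierkens et al. (2019). Majka et al. (2026) revised the analysis of plain SGLD and obtained $\max\{\epsilon^{-2},N^{-1}\epsilon^{-4}\}\log\epsilon^{-1}$ for small batches. Multilevel methods reach or approach the rate $\epsilon^{-2}$ under extra smoothness (Giles et al., 2020; Chada et al., 2023). The high-accuracy samplers of Lee et al. (2021) and Chen et al. (2026), used with control variates, lead to a total cost of $N+N^{-1}\epsilon^{-2}$ up to logarithmic factors. Zhao and Tang (2026) study subsampling for non-smooth losses. On the negative side, Johndrow et al. (2020) limit the gains available to broad families of subsampling chains, and Chatterji et al. (2022) give lower bounds for a generic noisy gradient oracle.

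These are statements about orders of magnitude. However, the order of the cost is $N$ throughout the range $1/N\le\epsilon\le N^{-1/2}$, so such statements cannot say what extra accuracy costs there. In particular, they do not certify an error below the posterior width $N^{-1/2}$ for the price of one full gradient. We compute the leading constant and the second-order term. It turns out that $N$ evaluations give error of order $N^{-3/4}$, and that no algorithm does better.

Section 2 gives the setting, the results and the assumptions. Section 3 constructs the estimator. Section 4 proves the lower bounds and the main theorem. Section 5 treats three examples, and Sections 6 and 7 conclude.

## 2 Background and Main Results

Write the posterior on $\mathbb R^d$ as $\pi\propto e^{-U}$ with $U=\sum_{i=1}^NU_i$ and $N\ge2$. The prior is shared among the terms. Each $U_i$ is the sum of a $C^1$ function and a convex function, and $g_i$ is a fixed measurable choice of its (sub)gradient. For $A\subset[N]=\{1,\dots,N\}$ put $g_A=|A|^{-1}\sum_{i\in A}g_i$, and let $\bar g=g_{[N]}$. The mode of $\pi$ is $x^*$.

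Suppose we hold a point $z$ and an estimate $v$ of $\bar g(z)$. With $I$ uniform on $[N]$, the control variate gradient is
$$\hat G(x)=v+g_I(x)-g_I(z),\qquad \mathbb E\hat G(x)=\bar g(x)+\theta,\qquad \theta=v-\bar g(z).\tag{2}$$
A sampler based on (2) therefore targets the tilted posterior
$$\pi_\theta\propto\exp\big(-U(x)-N\langle\theta,x\rangle\big),$$
whose mode we call $x_\theta$.

A rough calculation, used only as a guide, suggests the answer. In the Gaussian model $g_i(x)=mx-b_i$ with data variance $\sigma^2$, reading $n$ random observations gives the posterior mean with squared error about $(\sigma/m)^2(1/n-1/N)$. So leaving $u\ll N$ observations unread contributes about $u/N^2$. In general we must also learn the shape of the posterior, and $K$ gradient differences should do this with squared error $1/(NK)$. A total budget of $N$ forces $K\le u$. The best choice is then $u\asymp K\asymp\sqrt N$, with squared error $N^{-3/2}$.

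### Additional Notation

The parameters $d\ge1$, $0<m<M$, $\sigma>0$, $D>0$ and $\beta\in[1/2,1]$ of Section 2.2 are fixed. The case of Lipschitz gradients is $\beta=1$. Positive constants $c,C$, and those implicit in $\asymp$, depend only on these parameters. We write $\|X\|_p=(\mathbb E|X|^p)^{1/p}$ and $\|X\|=\|X\|_2$. The letter $Z$ denotes a standard Gaussian vector, and $W_p$ is the Wasserstein distance. Finally,
$$\rho_n^2=\frac{N-n}{n(N-1)},\qquad n_\epsilon=\frac{N}{1+Nm^2\epsilon^2/\sigma^2},\qquad \epsilon_*=N^{-1/2-\beta/4}.$$

### 2.1 Main Results

An algorithm knows $N$, the parameters and a 1-Lipschitz function $f$. It may be randomised and adaptive, and it learns about the data only through evaluations $(i,x)\mapsto g_i(x)$. Its cost is its expected number of evaluations, maximised over all instances satisfying the assumptions. Let $\mathcal C(\epsilon)$ be the least cost, for the worst $f$, at which $\mathbb E(\hat f-\pi(f))^2\le\epsilon^2$ can be guaranteed on all those instances.

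Our results, stated formally in Theorems 12 and 13, are as follows.

- **(R1)** If $\epsilon_*\ll\epsilon\ll1$, then $\mathcal C(\epsilon)\sim n_\epsilon$ and $N-\mathcal C(\epsilon)\sim N-n_\epsilon$. Thus both the cost and the saving over one full gradient have exact constants.
- **(R2)** For all $\epsilon\le\epsilon_*$ we have $\mathcal C(\epsilon)\le N+CN^{-\beta}\epsilon^{-2}$. The second term has the optimal order when $N^{-(1+\beta)/2}\le\epsilon\le c\epsilon_*$.
- **(R3)** The smallest error attainable with $N$ evaluations is of order $\epsilon_*$. This is $N^{-3/4}$ for $\beta=1$ and $N^{-5/8}$ for $\beta=1/2$.
- **(R4)** The exponent $3/4$ persists for exactly Gaussian posteriors if both $\pi(x_1)$ and $\pi(|x_1|)$ are required.

**Remark.** Our estimator respects its budget on every run, and its evaluations do not depend on $f$. The lower bounds in (R1)–(R3) hold already for the posterior mean $f(x)=x_1$. If the mode is supplied free of charge, as in (1), Proposition 7 replaces (1) by $1+N^{-1}\epsilon^{-2}$.

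### 2.2 Assumptions

Let $\omega(r)=r+r^\beta+N^{-\beta/2}$. We assume the following for all $x,y$, with $r=|x-y|$.

**A1** $U/N$ is $m$-strongly convex.

**A2** $|\bar g(x)-\bar g(y)|\le M(r+N^{-1/2})$.

**A3** $|g_i(x)-g_i(y)|\le M(1+r)$ for every $i$, and $\frac1N\sum_i|g_i(x)-g_i(y)|^2\le M^2\omega(r)^2$.

**A4** $\frac1N\sum_i|g_i(x^*)|^2\le\sigma^2$ and $|x^*|\le D$.

Nagapetyan et al. assume that every $U_i$ is smooth and strongly convex with Lipschitz gradient (their S1–S3, with the opposite sign convention). This implies A1–A3 with $\beta=1$. Their S4 bounds the mean squared distance from $x^*$ to the minimisers of the $U_i$, which gives the first part of A4. The second part replaces their knowledge of the mode.

Here the individual terms need be neither convex nor differentiable. We often use Jensen's inequality in the form $\|\omega(|X|)\|\le\omega(\|X\|)$.

## 3 A one-pass estimator

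The estimator has two stages. The first reads $n\le N$ observations and returns a pair $(z,v)$ with small tilt $\theta$. The second estimates $\pi_\theta(f)$. We begin with some standard facts.

**Lemma 1.** *Let $V$ be $\mu$-strongly convex and let $\nu_b\propto e^{-V-\langle b,\cdot\rangle}$.*

*(a) The modes of $\nu_b$ and $\nu_{b'}$ are within $|b-b'|/\mu$ of each other, and $W_p(\nu_b,\nu_{b'})\le|b-b'|/\mu$ for $1\le p<\infty$.*

*(b) Under $\nu_b$, the distance to the mode is stochastically at most $|Z|/\sqrt\mu$.*

*(c) Under A1 and A2, $|\bar g(x)+\theta|\le M(|x-x_\theta|+N^{-1/2})$.*

*Proof.* (a) The claim about modes follows from strong monotonicity of $\partial V$. For smooth $V$, drive the two Langevin diffusions by the same Brownian motion. Their distance obeys $\dot r\le-\mu r+|b-b'|$, and we let time tend to infinity. Mollifying $V$ gives the general case.

(b) On every ray from the mode, the potential minus $\mu r^2/2$ is nondecreasing in the radius $r$. So the radial density has a nonincreasing ratio to that of $|Z|/\sqrt\mu$.

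(c) For a unit vector $e$ and $t>0$ we have $\langle\bar g(x_\theta+te)+\theta,e\rangle\ge0$. Apply A2 to $x$ and $x_\theta+te$, let $t\downarrow0$, and optimise over $e$. ∎

In particular,
$$|\pi_\theta(f)-\pi_{\theta'}(f)|\le|\theta-\theta'|/m,\qquad |x_\theta-x_{\theta'}|\le|\theta-\theta'|/m.\tag{3}$$

### 3.1 Controlling the bias

Define $\mathrm{Solve}(z,v,k)$ as follows. Start at $x_0=z$. For $t=1,\dots,k$, let $x_t$ be the projection of $x_{t-1}-\hat G(x_{t-1})/(m(t+1))$ onto the ball of radius $|v|/m$ about $z$, using a fresh index in (2). Return $x_k$. This takes $2k$ evaluations. The next lemma is the usual stochastic approximation bound (Nemirovski et al., 2009).

**Lemma 2.** *With $\theta=v-\bar g(z)$, we have $\mathbb E|x_k-x_\theta|^2\le C\omega(|v|)^2/k$.*

*Proof.* By A1, $\langle\bar g(x)+\theta,x-x_\theta\rangle\ge m|x-x_\theta|^2$. Taking $x=z$ shows that the ball contains $x_\theta$. On the ball, A3 gives $\mathbb E|\hat G|^2\le m^2\Gamma$ with $\Gamma=C\omega(|v|)^2$. Hence $e_t=\mathbb E|x_t-x_\theta|^2$ satisfies
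$$e_t\le\Big(1-\frac2{t+1}\Big)e_{t-1}+\frac{\Gamma}{(t+1)^2}.$$
By induction, $e_t\le\Gamma/(t+1)$ for $t\ge1$. ∎

Our evaluation points will depend on the subsample. To control this dependence we keep them on grids. Let $\mathcal G_j$ be the set of points of $(2^jd)^{-1/2}\mathbb Z^d$ in the ball $\{|x|\le D\}$.

**Lemma 3.** *Let $A$ be a uniformly random subset of $[N]$ of size $a$. Let $z\in\mathcal G_j$ be random, with arbitrary dependence on $A$, and put $\delta=\|z-x^*\|$. Then*
$$\mathbb E\sum_{i\in A}|g_i(z)-g_i(x^*)|^2\le C\big(a\,\omega(\delta)^2+1+2^{j/2}\delta\big).\tag{4}$$
*If $2^j\le a$, then also*
$$\|g_A(z)-\bar g(z)\|\le\sigma\rho_a+C\log(2a)\big(a^{-1/2}\omega(\delta)+a^{-1}\big).\tag{5}$$

*Proof.* The expectation of a continuous convex function of a sum is no larger for sampling without replacement than with replacement (Hoeffding, 1963, Theorem 4). We may therefore use exponential moment bounds for independent sums.

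Put $\psi_i(x)=|g_i(x)-g_i(x^*)|^2/(M(1+2D))^2$. On $\mathcal G_j$ it lies in $[0,1]$. If $\bar\psi$ is its average over $[N]$, then $\mathbb E\exp(\sum_A\psi_i(x)-2a\bar\psi(x))\le1$ for each fixed $x\in\mathcal G_j$. By Jensen's inequality and a sum over the grid,
$$\exp\mathbb E\Big[\sum_A\psi_i(z)-2a\bar\psi(z)-2^{j/2}|z-x^*|\Big]\le\sum_{x\in\mathcal G_j}e^{-2^{j/2}|x-x^*|}\le(4d)^d.$$
Together with A3 this proves (4).

For (5), put $h_i(x)=g_i(x)-g_i(x^*)-\bar g(x)+\bar g(x^*)$. Then
$$g_A(z)-\bar g(z)=g_A(x^*)-\bar g(x^*)+a^{-1}\sum_Ah_i(z).$$
The finite population variance formula gives $\|g_A(x^*)-\bar g(x^*)\|\le\sigma\rho_a$.

For fixed $x\in\mathcal G_j$, the $h_i(x)$ are bounded by $C$, average to zero, and have mean square at most $M^2\omega(|x-x^*|)^2$. Also $\log|\mathcal G_j|\le C\log(2a)$. Apply Bernstein's inequality to each coordinate and take a union bound. Outside an event of probability at most $a^{-2}$,
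$$\Big|\sum_Ah_i(x)\Big|\le C\log(2a)\big(\sqrt a\,\omega(|x-x^*|)+1\big)\quad\text{for all }x\in\mathcal G_j.$$
On that event the sum is at most $Ca$, which adds at most $C$ to its $L^2$ norm. ∎

Fix integers $1\le n\le N$ and $K\ge\sqrt n$, and let $J=\lfloor\log_2n\rfloor$. Draw $n$ indices without replacement and call their set $S$. Split them in order into blocks $A_0,\dots,A_J$, with $|A_j|=2^j$ for $j<J$. The first stage has three steps.

1. **Read.** Put $z_0=0$. For $j=0,\dots,J$ compute $v_j=g_{A_j}(z_j)$. If $j<J$, run $\mathrm{Solve}(z_j,v_j,\lceil2^{j/2}\rceil)$, project the result onto $\{|x|\le D\}$, and round its coordinates towards zero to get $z_{j+1}\in\mathcal G_{j+1}$.
2. **Correct.** For $j<J$ draw $k_j=\lceil2^{(j-J)/2}K\rceil$ independent uniform indices $I_{jl}\in A_j$. Set
$$\tilde v=\frac1n\sum_{j\le J}|A_j|v_j+\frac1n\sum_{j<J}\frac{2^j}{k_j}\sum_{l=1}^{k_j}\big(g_{I_{jl}}(z_J)-g_{I_{jl}}(z_j)\big).$$
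3. **Recentre.** Let $z=\mathrm{Solve}(z_J,\tilde v,K)$. Let $v$ be $\tilde v$ plus the average of $g_I(z)-g_I(z_J)$ over $K$ independent uniform indices $I\in[N]$.

The total is at most $n+CK$ evaluations. Growing blocks with control variates come from Frostig et al. (2015). Updating an old gradient average by sampled differences comes from Nguyen et al. (2017) and Li et al. (2022). The point here is that only $O(K)$ evaluations are spent on such updates.

**Lemma 4.** *For $0\le j\le J$ we have $\|z_j-x^*\|\le C2^{-j/2}$.*

*Proof.* Write $\delta_j=\|z_j-x^*\|=2^{-j/2}s_j$ and take $j<J$. Since $\delta_j\le2D$, $\beta\ge1/2$ and $2^j\le N$, we have $\omega(\delta_j)\le C2^{-j/4}\sqrt{1+s_j}$. By (5),
$$e_j:=\|v_j-\bar g(z_j)\|\le C2^{-j/2}\sqrt{1+s_j}.$$
Lemma 1(c) now gives $\|v_j\|\le C2^{-j/2}(1+s_j)$, which is bounded. Hence $\omega(\|v_j\|)\le C2^{-j/4}\sqrt{1+s_j}$.

Projection does not increase the distance to $x^*$, and rounding moves a point by at most $2^{-j/2}$. By (3) and Lemma 2,
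$$\delta_{j+1}\le e_j/m+C2^{-j/4}\omega(\|v_j\|)+2^{-j/2}.$$
Thus $s_{j+1}\le C\sqrt{1+s_j}$. Since $s_0\le D$, the sequence $(s_j)$ is bounded. ∎

**Proposition 5.** *Let $\zeta=n^{-\beta/2}K^{-1/2}$. The pair $(z,v)$ and its tilt $\theta=v-\bar g(z)$ satisfy*
$$\|\theta\|\le\sigma\rho_n+C\zeta+C\mathbf 1_{\{n<N\}}n^{-1/2-\beta/4},\qquad\|z-x_\theta\|\le C\zeta.$$

*Proof.* Given step 1, the mean of $\tilde v$ is $g_S(z_J)$. Apply (4) to $(A_j,z_j)$ and to $(A_j,z_J)$, and use Lemma 4. This gives $\mathbb E\sum_{i\in A_j}|g_i(z_J)-g_i(z_j)|^2\le C2^{j(1-\beta)}$. Therefore
$$\|\tilde v-g_S(z_J)\|^2\le\frac C{n^2}\sum_{j<J}\frac{2^{j(2-\beta)}}{2^{(j-J)/2}K}\le C\zeta^2.$$
The difference $g_S(z_J)-\bar g(z_J)$ vanishes if $n=N$. Otherwise (5) bounds its norm by $\sigma\rho_n+Cn^{-(1+\beta)/2}\log(2n)$. Hence $\tilde\theta=\tilde v-\bar g(z_J)$ obeys the bound claimed for $\theta$.

Since $\zeta\le n^{-1/2}$, Lemmas 1(c) and 4 give $\|\tilde v\|\le Cn^{-1/2}$. Lemma 2 then gives $\|z-x_{\tilde\theta}\|\le C\zeta$. Finally, $\theta-\tilde\theta$ is the sampling error of the average in step 3. As $|z-z_J|\le|\tilde v|/m$, A3 gives $\|\theta-\tilde\theta\|\le C\zeta$. Both claims follow, the second by (3). ∎

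### 3.2 Controlling the variance

We now condition on $(z,v)$. The two samplers below are assembled from known tools. The first is importance sampling with Poisson estimators of the weights (see Beskos et al., 2006). If $P$ is Poisson with mean $\lambda$ and $Q_1,Q_2,\dots$ are independent copies of an integrable variable $Q$, independent of $P$, then
$$\mathbb E\prod_{l\le P}Q_l=e^{\lambda(\mathbb EQ-1)}.\tag{6}$$

**Proposition 6.** *Given $(z,v)$ and $K\ge1$, at most $CK$ evaluations yield an estimate with*
$$\mathbb E(\hat f-\pi_\theta(f))^2\le C\big(|z-x_\theta|^2+N^{-\beta}/K\big).$$

*Proof.* Write $x=z+\xi/\sqrt N$, and put
$$F(\xi)=\sqrt N\,(f(x)-f(z)),\qquad V(\xi)=U(x)-U(z)+N\langle\theta,x-z\rangle,\qquad\nu\propto e^{-V}.$$
Then $|F(\xi)|\le|\xi|$. We output $\hat f=f(z)+\hat F/\sqrt N$, where $\hat F$ estimates $\nu(F)$.

With $t$ uniform on $[0,1]$, the variable $\hat V=\sqrt N\langle\hat G(z+t\xi/\sqrt N),\xi\rangle$ has mean $V(\xi)$. Draw $\xi$ from the density $\varphi$ of $Z/\sqrt m$. Put $\lambda=N^{1-\beta}(1+|\xi|)^4$, draw $P\sim\mathrm{Poisson}(\lambda)$, and form the weight
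$$w=\varphi(\xi)^{-1}\prod_{l\le P}(1-\hat V_l/\lambda)$$
from independent copies of $\hat V$. Repeat this $L=\lfloor KN^{\beta-1}\rfloor$ times. Let $S_0$ and $S_1$ be the averages of $w$ and $wF(\xi)$. Let $\hat F$ be $S_1/S_0$, clipped to absolute value at most $1+\sqrt{d/m}$.

We set $\hat F=0$ instead if $L=0$, if $S_0\le0$, or if the Poisson counts total more than $2L\,\mathbb E\lambda$. The counts are drawn before any evaluation, so the budget is respected.

By Lemma 1(b), $|\nu(F)|\le\sqrt N|z-x_\theta|+\sqrt{d/m}$. This proves the claim if $L=0$ or $\sqrt N|z-x_\theta|>1$. In the remaining case, Lemma 1(c) gives $\sqrt N|v|\le2M$. With A1 and A3 we get
$$\tfrac m2|\xi|^2-2M|\xi|\le V(\xi)\le M|\xi|(2+|\xi|),\qquad\mathbb E[\hat V^2\mid\xi]\le C\lambda.$$
By (6), given $\xi$, the product in $w$ has mean $e^{-V}$ and second moment $\exp(-2V+\mathbb E[\hat V^2\mid\xi]/\lambda)\le Ce^{-2V}$. Therefore
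$$\mathbb Ew=\int e^{-V}\ge c,\qquad\mathbb E[w(F-\nu(F))]=0,\qquad\mathbb E[w^2(1+|\xi|^2)]\le C.$$

By Chebyshev's inequality, the probability that $S_0<\mathbb Ew/2$ or that the counts exceed their cap is at most $C/L$. On that event the error of $\hat F$ is at most $C$. Off it, the error is at most $C|S_1-\nu(F)S_0|$, whose second moment is at most $C/L$. So the mean squared error of $\hat f$ is at most $C/(NL)\le CN^{-\beta}/K$. ∎

The constants in Proposition 6 grow exponentially with $d$. This can be avoided in the setting of Nagapetyan et al. We use the proximal sampler of Lee et al. (2021), with a form of the gradient-only rejection step of Chen et al. (2026).

**Proposition 7.** *If every $g_i$ is $M$-Lipschitz, Proposition 6 holds with $\beta=1$ and with constants polynomial in $d$, $M$ and $1/m$.*

*Proof.* Let $\kappa=M/m$ and $\theta'=-\bar g(z)$. Then $|\theta-\theta'|\le M|z-x_\theta|$, so by (3) it suffices to treat $\pi_{\theta'}$, whose mode is $z$. In the variable $\xi=\sqrt{mN}(x-z)$ this measure is $\nu\propto e^{-V}$, where $V$ is 1-strongly convex with minimiser $0$. Its gradient is the average of $w_i(\xi)=\sqrt{N/m}\,(g_i(x)-g_i(z))$, and $|w_i(\xi)|\le\kappa|\xi|$. We must estimate $\nu(F)$ for the 1-Lipschitz function $F=\sqrt{mN}(f(x)-f(z))$.

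*The chain.* Put $\eta=10^{-3}(\kappa d)^{-2}$ and $X_0=0$. Given $X_t$, draw $Y_t\sim\mathcal N(X_t,\eta I)$. Then draw $X_{t+1}$ from the density proportional to $\exp(-V(\xi)-|\xi-Y_t|^2/2\eta)$. This Gibbs sampler preserves $\nu$. By Lemma 1(a), it contracts every $W_p$, and the Lipschitz constants of test functions, by $q=1/(1+\eta)$. With Lemma 1(b) we get $\|X_t\|_p\le2\|Z\|_p$ and $\|Y_t\|_p\le3\|Z\|_p$ for all $p$. It follows that
$$|\mathbb EF(X_t)-\nu(F)|\le q^t\sqrt d,\qquad|\mathrm{Cov}(F(X_s),F(X_t))|\le4d\,q^{|t-s|}.$$
Average $F(X_1),\dots,F(X_T)$ over $L=\lceil\sqrt K\rceil$ independent chains, where $T=\lceil L/\eta\rceil$. The squared bias is at most $d/L^2$ and the variance is at most $12d/L^2$.

*Exact transitions.* Given $Y_t=y$, propose $h\sim\mathcal N(0,\frac{2d\eta}{2d-1}I)$. Put
$$\Lambda_0=2d\eta\kappa^2|y|^2=\frac{|y|^2}{500d},\qquad\Lambda=\Lambda_0+\frac{|h|^2}{4d\eta}.$$
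For $s$ uniform on $[0,1]$, the variable $\hat V=\langle w_I(y+sh),h\rangle$ has mean $V(y+h)-V(y)$. By Young's inequality, $|\hat V|\le\kappa(|y|+|h|)|h|\le\Lambda$. Draw $\mathrm{Poisson}(2\Lambda)$ copies of $\hat V$ and accept with probability $\prod_l(\Lambda-\hat V_l)/(2\Lambda)$. By (6), $h$ is accepted with probability $\exp(-\Lambda-V(y+h)+V(y))$. So the first accepted $y+h$ has the required law.

*Budget.* A trial succeeds with probability $p_y\ge\mathbb Ee^{-2\Lambda}\ge e^{-2\Lambda_0-1}$. Its work, defined as one plus its Poisson count, has $L^4$ norm at most $C(1+\Lambda_0)$. Whether a trial takes place depends only on earlier trials. Given $y$, the work of a transition therefore has $L^4$ norm at most
$$C(1+\Lambda_0)\sum_{j\ge0}(1-p_y)^{j/4}\le Ce^{3\Lambda_0}.$$
The moment bounds on $Y_t$ give $\mathbb Ee^{12\Lambda_0}\le\mathbb Ee^{|Z|^2/4d}\le\sqrt2$. Hence the work of one chain has $L^4$ norm at most $C_1T$, with $C_1$ absolute.

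By the fourth moment inequality for independent sums, the total work exceeds $2C_1LT$ with probability at most $48/L^2$. In that case we stop and return $0$, with squared error at most $d$. So $O(\kappa^2d^2K)$ evaluations estimate $\pi_{\theta'}(f)$ with mean squared error at most $61d/(mNK)$. ∎

### 3.3 Cost bounds

**Theorem 8.** *Assume A1–A4. For all integers $1\le n\le N$ and $K\ge\sqrt n$, there is an estimator that makes at most $n+CK$ evaluations and satisfies, for every 1-Lipschitz $f$,*
$$\|\hat f-\pi(f)\|\le\frac\sigma m\rho_n+\frac{C}{\sqrt{n^\beta K}}+C\mathbf 1_{\{n<N\}}n^{-1/2-\beta/4}.$$
*If every $g_i$ is $M$-Lipschitz, $C$ is polynomial in $d$.*

*Proof.* Combine (3) with Propositions 5 and 6. For the last claim, use Proposition 7 and note that all constants in Section 3.1 are polynomial in $d$. ∎

## 4 Lower bounds for arbitrary algorithms

In this section $N$ is large, $\epsilon\ge1/N$ and $f(x)=x_1$. We describe one-dimensional instances. For $d>1$, add $\frac m2\sum_{l\ge2}x_l^2$ to every $U_i$.

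Fix an algorithm with accuracy $\epsilon$. We draw the instance at random, so that A1–A4 fail with probability $O(N^{-10})$ and $\pi(f)$ has bounded fourth moment. Clipping the output to absolute value $D+\sqrt{d/m}$ does no harm on admissible instances. By Cauchy–Schwarz, the mean squared error averaged over instances is then at most $\epsilon^2+O(N^{-5})$.

In our models each $g_i$ will be completely known after at most two evaluations. A run that would continue forever without learning anything new can therefore be stopped with output $0$. The *transcript* consists of the algorithm's random seed and all the answers it receives. Let $u$ be the number of indices never evaluated, and $R$ the number evaluated at least twice. Since $N-u+R\le2N$, inadmissible instances contribute negligibly to its mean, and
$$\text{cost}\ge N-\mathbb Eu+\mathbb ER-1.\tag{7}$$

### 4.1 Unread observations

The first bound is a sequential relative of the minimax property of the sample mean in a finite population (Bickel and Lehmann, 1981). We use the van Trees argument (Gill and Levit, 1995).

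**Proposition 9.** *For every $t>1$ there is a constant $C_t$ such that $\mathcal C(\epsilon)\ge n_{t\epsilon}-C_t$ for all large $N$.*

*Proof.* Fix $s\in(\sigma/t,\sigma)$. Draw $\vartheta$ from a $C^1$ density $\lambda$ supported in $[-mD/2,mD/2]$, with finite Fisher information $\mathcal I$. Given $\vartheta$, draw independent $b_i\sim\mathcal N(\vartheta,s^2)$, and put $g_i(x)=mx-b_i$. Then $\pi(f)=x^*=\bar b/m$, where $\bar b$ is the average of the $b_i$. The assumptions fail with exponentially small probability.

Let $T=N-u$ and $\bar T=\mathbb ET$. Given $\vartheta$ and the transcript, $\bar b$ has variance $s^2(N-T)/N^2$. Its mean is $(1-T/N)\vartheta$ plus a function of the transcript.

The logarithmic derivative of the density of $\vartheta$ given the transcript is
$$\mathcal S=\frac{\lambda'(\vartheta)}{\lambda(\vartheta)}+\frac1{s^2}\sum_{i\text{ read}}(b_i-\vartheta).$$
Integration by parts shows that, given the transcript, $\mathcal S$ has mean $0$ and $\vartheta\mathcal S$ has mean $-1$. Wald's identities give $\mathbb E\mathcal S^2=\mathcal I+\bar T/s^2$. By Cauchy–Schwarz, any estimate of $(1-T/N)\vartheta$ has mean squared error at least $(1-\bar T/N)^2/\mathbb E\mathcal S^2$. Hence
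$$m^2\epsilon^2(1+o(1))\ge s^2\left[\frac{(1-\bar T/N)^2}{\bar T+s^2\mathcal I}+\frac{1-\bar T/N}N\right]\ge s^2\left[\frac1{\bar T+s^2\mathcal I}-\frac1N\right].$$
For large $N$ this gives $\bar T+s^2\mathcal I\ge n_{t\epsilon}$. Now use (7). ∎

### 4.2 Repeated observations

We next build instances in which a single evaluation of an observation says little about the shape of the posterior. Let $\Delta=M-m$, $p=N^{\beta-1}$ and
$$g_i(x)=mx+\Delta a_i\chi(x)-b_i,\tag{8}$$
where $\chi$ is a known function and all the $a_i,b_i$ are independent. The $b_i$ have the centred Laplace density $q$ with variance $\sigma^2/4$. Note that $\log q$ is Lipschitz.

Under $\mathbb P_\tau$, for $0\le\tau\le1/2$, the variable $a_i$ equals $0$ with probability $1-p$. Otherwise it has density $1+\tau(2a-1)$ on $(0,1]$. Then $\bar\alpha=(Np)^{-1}\sum_ia_i$ has mean $\alpha_\tau=\frac12+\frac\tau6$ and variance at most $N^{-\beta}$.

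We help the algorithm by revealing $(a_i,b_i)$ at the second evaluation of $i$. When it stops, we *complete* the transcript by evaluating each unread index once at $0$. The counts $u$ and $R$ refer to the original run.

Relabel the pairs $(a_k,b_k)$, $k\le N$, in the order of their first evaluations, and let $x^{(k)}$ be the points of these evaluations. Each pair has the prior law and is independent of the seed and the earlier pairs, which determine $x^{(k)}$. The first answer is equivalent to
$$w_k=b_k-\gamma_ka_k,\qquad\gamma_k=\Delta\chi(x^{(k)}).$$

**Lemma 10.** *Suppose that $p=1$ or $|\chi|\le1$. The laws $\mathbb Q_\tau$ of the completed transcript satisfy*
$$\mathrm{KL}(\mathbb Q_0\,\|\,\mathbb Q_\tau)\le C\tau^2\,\mathbb E_0\Big[pR+p^2\sum_k\min(\gamma_k^2,1)\Big].$$

*Proof.* The likelihood ratio of one $a$ is $1+\tau h(a)$, where $h(a)=(2a-1)\mathbf 1_{\{a>0\}}$ and $\mathbb E_0h=0$. The likelihood ratio of a first answer $w$ is therefore $1+\tau\bar h$, where $\bar h=\mathbb E_0[h(a)\mid w]$.

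Conditioning on $w$ reweights $a$ by $q(w+\gamma a)/q(w)\in[e^{-C|\gamma|},e^{C|\gamma|}]$. For $|\gamma|\le\max(\Delta,1)$ this gives
$$|\bar h|\le Cp\min(|\gamma|,1),\qquad\mathbb P_0(a>0\mid w)\le Cp.$$
Larger $|\gamma|$ occurs only when $p=1$, and then both bounds are trivial.

We use $x-x^2\le\log(1+x)\le x$ for $|x|\le1/2$. A first answer contributes divergence $-\mathbb E_0\log(1+\tau\bar h)\le\tau^2\mathbb E_0\bar h^2$. A second answer contributes
$$\log(1+\tau\bar h)-\mathbb E_0[\log(1+\tau h)\mid w]\le\tau^2\,\mathbb E_0[h^2\mid w]\le Cp\tau^2.$$
Later answers contribute nothing. The likelihood of any partial transcript factorises over the indices, so the pairs remain conditionally independent. The chain rule completes the proof. ∎

Ignorance of $\tau$ does not by itself force an error. The algorithm could place its evaluations so that the effect of $\tau$ on the answers cancels its effect on $\pi(f)$. The next proof shows that this fails with positive probability, because half of the first evaluations are placed before the posterior has been located.

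**Proposition 11.** *For large $N$ and $\epsilon\ge N^{-(1+\beta)/2}$,*
$$\mathcal C(\epsilon)\ge N-CN^2\epsilon^2+cN^{-\beta}\epsilon^{-2}.$$

*Proof.* Let $\Phi(y)=\log(1+e^y)$ and $\phi=\Phi'$. In (8) take $\chi(x)=\phi(\sqrt Nx)/(p\sqrt N)$, which lies in $[0,1]$.

*Admissibility.* Outside an event of probability $O(N^{-10})$ we have $\bar\alpha\le1$, $|\bar b|\le N^{-1/4}$ and $N^{-1}\sum b_i^2\le\sigma^2/2$. Then $m\le\bar g'\le M$, which gives A1 and A2. The terms $\Delta a_i\chi(x)$, and their differences between two points, are at most $\Delta$ in absolute value. Their root mean square over $i$ is at most $\Delta N^{-\beta/2}$. This gives A3. Together with $|x^*|\le(|\bar b|+\Delta N^{-1/2})/m$ it also gives A4.

*The target.* Put $B=\sqrt N\,\bar b$. Then $\sqrt N\pi(f)=\Psi(\bar\alpha,B)$, where $\Psi(\alpha,B)$ is the mean of the density proportional to
$$\exp\big(-my^2/2-\Delta\alpha\Phi(y)+By\big).$$
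Under this density, $\partial_B\Psi=\mathrm{Var}(y)$ and $\partial_\alpha\Psi=-\Delta\,\mathrm{Cov}(y,\Phi(y))$. The Brascamp–Lieb inequality $\mathrm{Var}(k(y))\le m^{-1}\mathbb Ek'(y)^2$ shows that $\Psi$ is Lipschitz on $\{\alpha\ge0\}$. For $0\le\alpha\le1$, the Cramér–Rao inequality gives $\mathrm{Var}(y)\ge1/M$.

*Few observations are unread.* Condition on the original transcript, all the $a_i$, and the $b_i$ of the read indices. Then $B$ has variance $\sigma^2u/(4N)$. On $\{\bar\alpha\le1\}$ we have $\partial_B\Psi\ge1/M$, so $\pi(f)$ has conditional variance at least $cu/N^2$. Hence
$$\mathbb E_0u\le CN^2\epsilon^2.\tag{9}$$

*The target in terms of the transcript.* Put $\phi_k=\phi(\sqrt Nx^{(k)})$, $\bar\phi=N^{-1}\sum\phi_k$ and $Y=N^{-1/2}\sum w_k$. These are functions of the completed transcript, and
$$B=Y+\frac\Delta{Np}\sum_ka_k\phi_k.$$
Under $\mathbb P_\tau$, the terms $(a_k/p-\alpha_\tau)\phi_k$ are martingale differences with variance at most $1/p$. Define $H(\alpha)=\Psi(\alpha,Y+\Delta\alpha\bar\phi)$. Since $\Psi$ is Lipschitz,
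$$\mathbb E_\tau\big(\sqrt N\pi(f)-H(\alpha_\tau)\big)^2\le CN^{-\beta}\le CN\epsilon^2.\tag{10}$$

*Sensitivity to $\alpha$.* Differentiation gives
$$H'(\alpha)/\Delta=\bar\phi\,\mathrm{Var}(y)-\mathrm{Cov}(y,\Phi(y))=-(1-\bar\phi)\mathrm{Var}(y)+\mathrm{Cov}(y,y-\Phi(y)).$$
By Brascamp–Lieb, the two covariances are at most $\|\phi(y)\|/m$ and $\|1-\phi(y)\|/m$ in absolute value.

As $Y\to-\infty$, the mean of $y$ tends to $-\infty$ uniformly in $\alpha,\bar\phi\in[0,1]$, while its variance stays at most $1/m$. So the first covariance tends to zero. Likewise the second tends to zero as $Y\to+\infty$. Hence there is a constant $r$ such that, on the event
$$\mathcal E=\{\bar\phi\ge\tfrac14,\ Y\le-r\}\cup\{\bar\phi\le\tfrac34,\ Y\ge r\},$$
the derivative $H'$ has constant sign on $[0,1]$ and $|H'|\ge\Delta/(8M)$.

*The event $\mathcal E$ is not rare.* Let $N_1=\lceil N/2\rceil$, and condition on the seed and the first $N_1$ pairs. If the average of $\phi_1,\dots,\phi_{N_1}$ is at least $1/2$, then $\bar\phi\ge1/4$. Otherwise $\bar\phi\le3/4$. In either case, a sufficiently large $Y$ of an already determined sign implies $\mathcal E$.

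With probability at least $3/4$ we have $|N^{-1/2}\sum_{k\le N_1}b_k|\le\sigma$. The sum $N^{-1/2}\sum_{k>N_1}b_k$ is independent of the conditioning. By the central limit theorem, it exceeds $r+\sigma+\Delta$ in the required direction with probability at least $c$. Finally, $|B-Y|\le\Delta$ when $\bar\alpha\le1$. Thus $\mathbb Q_0(\mathcal E)\ge c_0>0$.

*Many observations are repeated.* We use Le Cam's two-point method. Since $p^2\sum\gamma_k^2\le\Delta^2$, Lemma 10 bounds the divergence by $C\tau^2(1+p\mathbb E_0R)$. Take $\tau=c_1(1+p\mathbb E_0R)^{-1/2}$ with $c_1$ small. By Pinsker's inequality, the measure $\min(\mathbb Q_0,\mathbb Q_\tau)$ gives $\mathcal E$ mass at least $c_0/2$. On $\mathcal E$,
$$\big(\sqrt N\hat f-H(\alpha_0)\big)^2+\big(\sqrt N\hat f-H(\alpha_\tau)\big)^2\ge c\tau^2.$$
Integrating against that measure and using (10) gives $\tau^2\le CN\epsilon^2$. Therefore
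$$\mathbb E_0R\ge cN^{-\beta}\epsilon^{-2}-N^{1-\beta}.$$
Since $N^{1-\beta}\le N^2\epsilon^2$, the claim follows from (7) and (9). ∎

### 4.3 Matching cost bounds

**Theorem 12 (main theorem).** *Assume A1–A4 and let $N\to\infty$.*

*(i) If $\epsilon\to0$ and $\epsilon/\epsilon_*\to\infty$, then*
$$\mathcal C(\epsilon)=n_\epsilon+o\big(\min\{n_\epsilon,\ N-n_\epsilon\}\big).$$

*(ii) For every $\epsilon\le\epsilon_*$, $\mathcal C(\epsilon)\le N+CN^{-\beta}\epsilon^{-2}$. For large $N$ and $N^{-(1+\beta)/2}\le\epsilon\le c\epsilon_*$,*
$$\mathcal C(\epsilon)-N\asymp N^{-\beta}\epsilon^{-2}.$$

*(iii) $\mathcal C(\epsilon)\sim n_\epsilon$ whenever $N^{-(1+\beta)/2}\ll\epsilon\ll1$.*

*(iv) $\inf\{\epsilon:\mathcal C(\epsilon)\le N\}\asymp\epsilon_*$.*

*For $\beta=1$, the same statements hold on the subclass of Nagapetyan et al., where every $U_i$ is smooth with Hessian between $mI$ and $MI$.*

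*Proof.* (i) Put $\Omega=n_\epsilon(N-n_\epsilon)/N=(n_\epsilon m\epsilon/\sigma)^2$. It is within a factor of two of $\min\{n_\epsilon,N-n_\epsilon\}$. Direct calculation gives
$$|n_{t\epsilon}-n_\epsilon|\le|1-t^2|\max(1,t^{-2})\,\Omega\qquad(t>0).\tag{11}$$
Since $n_\epsilon\asymp\min(N,\epsilon^{-2})$, the quantity $\ell=\epsilon\,n_\epsilon^{1/2+\beta/4}$ tends to infinity. Also $\Omega\asymp\ell^2n_\epsilon^{1-\beta/2}\to\infty$. The lower bound follows from Proposition 9 and (11) on letting $t\downarrow1$.

For the upper bound fix $t<1$. Apply Theorem 8 with $n=\lceil n_{t\epsilon}\rceil$ and $K=\lceil n^{1-\beta/2}\rceil$. The error is at most $t\epsilon\sqrt{N/(N-1)}+O(\epsilon/\ell)$, which is eventually below $\epsilon$. The cost is at most $n_{t\epsilon}+o(\Omega)$. Let $t\uparrow1$ and use (11).

(ii) For the upper bound take $n=N$ and $K=\lceil\sqrt N+CN^{-\beta}\epsilon^{-2}\rceil$. When $\epsilon\le\epsilon_*$ we have $N^{-\beta}\epsilon^{-2}\ge\sqrt N$. For the lower bound use Proposition 11, noting that $N^2\epsilon^2=(\epsilon/\epsilon_*)^4N^{-\beta}\epsilon^{-2}$.

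(iii) By (i) and a subsequence argument, we may assume that $\epsilon/\epsilon_*$ is bounded. Then $n_\epsilon\sim n_{2\epsilon}\sim N$. The choice of $n$ and $K$ in (ii) costs $N+o(N)$, and Proposition 9 gives the matching lower bound.

(iv) The lower bound follows from (ii) and monotonicity of $\mathcal C$. For the upper bound take $K=\lceil N^{1-\beta/2}\rceil$ and $n=N-\lceil CK\rceil$ in Theorem 8. All three error terms are $O(\epsilon_*)$.

Finally, for $\beta=1$ the instances in Propositions 9 and 11 are smooth, with Hessians between $mI$ and $MI$. ∎

## 5 Examples

### 5.1 Gaussian case

The instances of Proposition 11 have curvature that varies on the scale $N^{-1/2}$. Once two expectations are wanted from the same run, the transition also occurs with constant curvature.

**Theorem 13.** *Let $N$ be large and $\epsilon\ge1/N$. Consider quadratic $U_i$ with Hessians between $mI$ and $MI$ that satisfy A4. Any algorithm that estimates both $\pi(x_1)$ and $\pi(|x_1|)$ to root mean squared error $\epsilon$ on this class has cost at least*
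$$N-CN^2\epsilon^2+cN^{-1}\epsilon^{-2}.$$

*Proof.* Use (8) with $p=1$ and $\chi(x)=x$. As before, A4 fails with probability $O(N^{-10})$. The posterior has mean $\bar b/\varrho$ and variance $1/(N\varrho)$, where $\varrho=m+\Delta\bar\alpha$.

Under $\mathbb P_0$, the variable $(m+\Delta/2)\pi(x_1)-\bar b=\Delta(\frac12-\bar\alpha)\bar b/\varrho$ has $L^2$ norm at most $C/N$. So the original transcript yields an estimate of $\sum b_i$ with mean squared error at most $CN^2\epsilon^2$.

Given that transcript, the $b_i$ are independent. An unread one has variance $\sigma^2/4$. One that was read exactly once has the density $q$ restricted to an interval of length $|\gamma_k|$. Since $\log q$ is Lipschitz, this conditional density is at most $C/\min(|\gamma_k|,1)$, so its variance is at least $c\min(\gamma_k^2,1)$. The completing evaluations have $\gamma_k=0$. With $\Gamma=\sum_k\min(\gamma_k^2,1)$ we obtain
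$$\mathbb E_0u\le CN^2\epsilon^2,\qquad\mathbb E_0\Gamma\le\mathbb E_0R+CN^2\epsilon^2.\tag{12}$$

After multiplication by $\sqrt N$, the two targets are $\mu$ and $\mathbb E|\mu+\varsigma Z|$. Here $\mu=\sqrt N\bar b/\varrho$, $\varsigma=\varrho^{-1/2}$ and $Z$ is scalar. Choose a constant $r$ such that $|\mu|\le r$ with probability at least $9/10$. On $[-r,r]\times[M^{-1/2},m^{-1/2}]$, the second target is 1-Lipschitz in $\mu$, and its derivative in $\varsigma$ is $\sqrt{2/\pi}\,e^{-\mu^2/2\varsigma^2}\ge c$. There $\bar\alpha$ is a Lipschitz function of the two targets.

Extend this function to a Lipschitz function on the plane and apply it to the rescaled outputs. Under every $\mathbb P_\tau$, the result is within $C_1\sqrt N\epsilon$ of $\alpha_\tau$ with probability at least $3/4$.

Take $\tau=13C_1\sqrt N\epsilon$. If $\tau>1/2$, the theorem is trivial for large $C$. Otherwise $\mathbb Q_0$ and $\mathbb Q_\tau$ are at total variation distance at least $1/2$. Lemma 10 and Pinsker's inequality then give $\mathbb E_0[R+\Gamma]\ge c/(N\epsilon^2)$. Combine this with (12) and (7). ∎

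The evaluations in Theorem 8 do not depend on $f$. So $N^{-3/4}$ is the optimal order of error at budget $N$ for this Gaussian problem too.

### 5.2 Logistic regression

Nagapetyan et al. treat logistic regression only numerically, since it violates global strong convexity. Our upper bound needs strong convexity only on a ball.

**Corollary 14.** *Replace A1 by the assumption that $U/N$ is convex on $\mathbb R^d$ and $m$-strongly convex on $\{|x|\le3D\}$. Then the cost and error bounds of Theorem 8 hold, with an extra error term $Ce^{-cN}$.*

*Proof.* Add the convex function $\frac{3m}2(|x|-2D)_+^2$ to every $U_i$. Its Hessian is at least $mI$ for $|x|\ge3D$. So the new instance satisfies A1–A4, with $M+3m$ in place of $M$, and has the same mode.

The two unnormalised posterior densities agree on $\{|x|\le2D\}$. By Lemma 1(c), the integral of $e^{-(U-U(x^*))}$ over that ball is at least $cN^{-d/2}$. Outside the ball, convexity gives $U(x)-U(x^*)\ge\frac12NmD|x-x^*|$, and the new potential is larger still. Hence the two expectations of any 1-Lipschitz $f$ differ by at most $Ce^{-cN}$. ∎

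This covers logistic regression with $\beta=1$, given a Gaussian prior, bounded covariates $t_i$ with $N^{-1}\sum t_it_i^\top\succeq cI$, and a mode in a fixed ball.

### 5.3 Quantile regression

Let $U_i(x)=\frac m2|x|^2+\psi(y_i-\langle t_i,x\rangle)$, where $\psi$ is the check loss. Suppose the pairs $(t_i,y_i)$ are i.i.d., $|t_i|\le1$, and $y_i$ has a bounded conditional density. Then A1 holds, and A4 holds with $D=1/m$ and $\sigma=2$.

The vector $g_i(x)-g_i(x')-m(x-x')$ has norm at most one. It vanishes unless $y_i$ lies between $\langle t_i,x\rangle$ and $\langle t_i,x'\rangle$. These events form a Vapnik–Chervonenkis class and have probability $O(|x-x'|)$. For such a class, with probability tending to one, every empirical frequency is at most twice the corresponding probability plus $O(N^{-1}\log N)$ (Boucheron et al., 2005, Section 5.1).

So A2 and A3 hold with $\beta=1/2$ and a suitable $M$. Although the gradients jump, $N$ evaluations give error $O(N^{-5/8})$.

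## 6 Conclusion

With preprocessing included, the cost of a posterior expectation has two parts. The first is $n_\epsilon$, the sample size needed to estimate the mean of a finite population. The second pays for evaluating some observations again, and beyond the transition it has order $N^{-\beta}\epsilon^{-2}$. For Lipschitz gradients, the whole computation can be made cheaper than a single full-data Euler step when $\epsilon\gg N^{-3/4}$, and it cannot when $\epsilon\ll N^{-3/4}$.

## 7 Outlook

We have not identified the constant in the second-order term or its optimal dependence on $d$ and $M/m$. Without Lipschitz components, our constants are exponential in $d$. The upper bound holds for all $\epsilon$, but we do not claim that it is optimal below $N^{-(1+\beta)/2}$. The lower bounds concern gradient evaluations, and access to Hessians or to the raw observations is a different problem.
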